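# CHARACTERIZING THE CONVEX KERNEL BY THE INTERSECTION RULE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neuhaus and Ward gave a sequential description of the convex kernel of the contingent cone and used the kernel in a qualification condition for the tangent cone intersection rule. We prove that, in any real normed space, no larger subset of the contingent cone can take its place in that condition. We also give two weaker direct tests for membership in the kernel. One is valid for all sets exactly when the space is complete, and the other exactly when it is finite-dimensional. For a tangent vector outside the kernel, the tests yield sharp thresholds above which the intersection rule still holds. As an application, we weaken a constraint qualification for Lipschitzian programs.

2020 *Mathematics Subject Classification.* 49J52, 90C30.

*Key words and phrases.* Contingent cone, convex kernel, intersection rule, completeness, constraint qualification.

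## 1. Introduction

Throughout, $X$ denotes a real normed space, and a cone is a subset of $X$ that is stable under multiplication by positive scalars. We will work with four local approximations of a set.

**Definition 1.1.** For $x\in S\subset X$, the contingent cone, the adjacent cone, and their interior versions are

$$
\begin{aligned}
T(S,x)&:=\{z\mid \exists t_j\to0^+,\ \exists z^j\to z \text{ with } x+t_jz^j\in S\},\\
A(S,x)&:=\{z\mid \forall t_j\to0^+,\ \exists z^j\to z \text{ with } x+t_jz^j\in S\},\\
IT(S,x)&:=\{z\mid \exists t_j\to0^+,\ \forall z^j\to z,\ x+t_jz^j\in S \text{ for large } j\},\\
IA(S,x)&:=\{z\mid \forall t_j\to0^+,\ \forall z^j\to z,\ x+t_jz^j\in S \text{ for large } j\}.
\end{aligned}
$$

The first two cones are closed and contain $0$. Our concern is the intersection rule

$$A(E,x)\cap T(S,x)\subset T(E\cap S,x),\qquad x\in E\cap S.\tag{1.1}$$

For closed subsets of a Banach space, (1.1) holds under metric subregularity, or subtransversality, which requires that for some $L$,

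$$d(u,E\cap S)\le L\,(d(u,E)+d(u,S))\quad\text{for all } u \text{ near } x.\tag{1.2}$$

See [4, Theorem 3.1] and [1, Proposition 4.1], and see [14] for other sufficient conditions.

A second approach uses convex subcones of tangent cones, which are studied in [7, 9, 13]. The *convex kernel* of a nonempty closed cone $K$ is $K^\infty:=\{y\mid K+y\subset K\}$. For $R=T,A$, put

$$R^\infty(S,x):=R(S,x)^\infty,\qquad IR^\infty(S,x):=\{y\mid R(S,x)+y\subset IR(S,x)\}.$$

The second formula restates the sequential definitions in [8]. Penot [9] described $A^\infty$ by sequences, and Neuhaus and Ward did the same for $T^\infty$.

**Proposition 1.2** ([8, Theorems 2.1 and 2.8(a)]). *Let $x\in S$.*

(a) *$y\in T^\infty(S,x)$ if and only if, whenever $x^j\in S$, $t_j\to0^+$ and $(x^j-x)/t_j$ converges, there are $t_j'\to0^+$ and $y^j\to y$ with $x+t_j'(y^j+(x^j-x)/t_j)\in S$.*

(b) *If $y\in T^\infty(S,x)$, then (1.1) holds for every $E\ni x$ with $y\in IA^\infty(E,x)$.*

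Part (a) demands a full step in exactly the direction $y$, and it does not measure how badly a vector fails the test. Part (b) leaves open whether other vectors would do as well. To settle these points we distinguish three conditions on $E$.

We say that $E$ has *margin* $\varepsilon>0$ in the direction $y$ at $x$ if, for some $\delta>0$,

$$u+tB_\varepsilon(y)\subset E\qquad\forall u\in E\cap B_\delta(x),\ \forall t\in(0,\delta).$$

The directions with a positive margin form the interior Clarke cone $IC(E,x)$. The definitions give

$$IC(E,x)\subset\operatorname{int}IA^\infty(E,x)\subset IA^\infty(E,x).$$

The last inclusion can be strict.

**Example 1.3.** Let $E=\{(a,b,c)\in\mathbb R^3\mid c\ge\sqrt{|ab|}\}$. Then $T(E,0)=A(E,0)=E$ and $IT(E,0)=IA(E,0)=\operatorname{int}E$. If $y\in E^\infty$, adding $(a,0,0)$ or $(0,a,0)$ to $y$ with $a$ large shows that $y_1=y_2=0$. Hence

$$IT^\infty(E,0)=IA^\infty(E,0)=\{(0,0,c)\mid c>0\},$$

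which is not open. Thus Corollaries 2.4 and 2.7 of [8] do not hold in general. Proposition 1.2 does not depend on them.

To the three conditions on $E$ correspond three numerical tests on $S$.

**Definition 1.4.** For a nonempty closed cone $K$, let

$$\kappa_K(y):=\sup_{z\in K}d(z+y,K),\qquad \alpha_K(y):=\sup_{z\in K}\liminf_{s\to0^+}\frac{d(z+sy,K)}{s}.$$

For a set $S$ with a given point $x$, let

$$D_S(v):=\liminf_{t\to0^+}\frac{d(x+tv,S)}{t},\qquad \beta_S(y):=\sup_{z\in T(S,x)}\liminf_{s\to0^+}\frac{D_S(z+sy)}{s}.$$

Our main results are Theorems 2.1 and 3.7. Let $K=T(S,x)$ and $y\in K$. We show that (1.1) holds

- for all $E$ with $y\in IA^\infty(E,x)$ if and only if $\kappa_K(y)=0$, that is, $y\in T^\infty(S,x)$;
- for all $E$ with $y\in\operatorname{int}IA^\infty(E,x)$ if and only if $\alpha_K(y)=0$;
- for all $E$ with $y\in IC(E,x)$, or just for the closed convex ones, if and only if $\beta_S(y)=0$.

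The second test describes the kernel for all $S$ precisely when $X$ is complete, and the third precisely when $\dim X<\infty$.

The proof that $\alpha_K=\kappa_K$ in Banach spaces is an invariance argument of Nagumo type, like those by which Treiman [12] and Penot [10] showed that the Clarke cone contains the lower limit of nearby contingent cones. See also [2] on that inclusion and the role of completeness. We claim no novelty for this technique. The contributions here are the converse statements, the sharp thresholds, and the examples showing which spaces admit each test.

The direct tests are treated in §2. In §3 we prove intersection rules in which $y$ need not belong to any kernel, show that their constants are sharp, and deduce the three equivalences above. Optimality conditions follow in §4.

Some notation remains to be fixed. We write $B_r(y)$ for an open ball, $d(u,S)$ for distance, and $\mathbb R_+=[0,\infty)$. The polar of $M$ is $M^\circ=\{p\in X^*\mid p\le0\text{ on }M\}$, and $\partial$ is the subdifferential of convex analysis.

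A *modulus* is a bounded nondecreasing function $\mu:\mathbb R_+\to\mathbb R_+$ with $\mu(t)\to\mu(0)=0$ as $t\to0^+$. Given a modulus $\mu$, put

$$\tilde\mu(t):=\int_1^2\mu(t\tau)\,d\tau,\qquad h_\mu(t):=t^2+\int_0^{2t}\tilde\mu(\tau)\,d\tau.$$

Then $\tilde\mu$ is a continuous modulus with $\tilde\mu\ge\mu$. The function $h_\mu$ is increasing, convex and $C^1$, and

$$h_\mu(0)=h_\mu'(0)=0,\qquad h_\mu(t)>t\mu(t)\quad\forall t>0.\tag{1.3}$$

## 2. The direct characterizations

Our first theorem determines the spaces in which each test is valid.

**Theorem 2.1.** *For $x\in S\subset X$, write $K=T(S,x)$.*

(a) *$\beta_S\le\alpha_K\le\kappa_K$, and $T^\infty(S,x)=\{y\mid\kappa_K(y)=0\}$.*

(b) *If $X$ is complete, then $\alpha_K=\kappa_K$.*

(c) *If $X$ is finite-dimensional, then $\beta_S=\kappa_K$.*

(d) *If $X$ is incomplete, there are a closed set $S$, a point $x\in S$ and $y\in K$ with $\alpha_K(y)=0<\kappa_K(y)$.*

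(e) *If $X$ is infinite-dimensional, there are a closed set $S$, a point $x\in S$ and $y\in K$ with $\beta_S(y)=0<\alpha_K(y)$.*

*Proof.* The function $D_S$ is positively homogeneous and 1-Lipschitzian, and its zero set is $K$. Hence

$$D_S\le d(\cdot,K).\tag{2.1}$$

Also, $d(z+sy,K)=s\,d(z/s+y,K)\le s\kappa_K(y)$ for $z\in K$ and $s>0$. These facts and the closedness of $K$ give (a).

To prove (b), fix $\rho>\alpha_K(y)$ and $z_0\in K$. The set

$$Z:=\{(z,s)\in K\times[0,1]\mid\|z-z_0-sy\|\le\rho s\}$$

is nonempty and complete. Choose $\eta>0$ with $\eta(\|y\|+\rho+1)<1$. Ekeland's principle [5], applied to the bounded continuous function $-s$ on $Z$, provides $(z,s)\in Z$ such that

$$s'-s\le\eta(\|z'-z\|+|s'-s|)\qquad\forall(z',s')\in Z.$$

Suppose $s<1$. Since $\rho>\alpha_K(y)$, there are $\sigma\in(0,1-s]$ and $z'\in K$ with $\|z'-z-\sigma y\|<\rho\sigma$. Then $(z',s+\sigma)\in Z$, so $\sigma\le\eta(\|y\|+\rho+1)\sigma$, which is impossible. Thus $s=1$ and $d(z_0+y,K)\le\rho$. It follows that $\kappa_K(y)\le\alpha_K(y)$.

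For (c), we recall why equality holds in (2.1) in finite dimensions (cf. [11]). Given $v$, choose $t_j\to0^+$ and $x^j\in S$ with $\|v-(x^j-x)/t_j\|\to D_S(v)$. The quotients $(x^j-x)/t_j$ are bounded, and any cluster point belongs to $K$ and lies at distance $D_S(v)$ from $v$. Hence $\beta_S=\alpha_K$, and (b) applies.

To prove (d), choose $p\in X^*$ and $e\in X$ with $p(e)=1$. The hyperplane $H=\ker p$ is incomplete, so both $H$ and $\hat H\setminus H$ are dense in its completion $\hat H$. Fix $y\in H\setminus\{0\}$.

Let $\Delta$ be the middle-thirds Cantor set, and call the closed intervals of length $3^{-n}$ in its construction the intervals of level $n$. We define a map $f$ on their endpoints, level by level, so that

- left endpoints are sent into $H$ and right endpoints into $\hat H\setminus H$;
- $\|f(a)-f(b)\|<9^{-n}$ for every interval $[a,b]$ of level $n$.

Density makes this possible, because each interval of level $n+1$ has exactly one new endpoint.

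If an endpoint $c$ of any level lies in an interval $[a,b]$ of level $n$, then $\|f(c)-f(a)\|\le\sum_{m\ge n}9^{-m}$. For distinct endpoints $c,c'$, let $n$ be the last level at which they share an interval. Then $|c-c'|\ge3^{-n-1}$, so

$$\|f(c)-f(c')\|\le\tfrac94\,9^{-n}\le21|c-c'|^2.$$

Therefore $f$ extends continuously to $\Delta$, with $\|f(c)-f(c')\|\le21|c-c'|^2$ throughout. The set

$$F:=H\cap\{cy+f(c)\mid c\in\Delta\}$$

is nonempty, bounded and closed in $H$, being the trace of a compact subset of $\hat H$.

Let $u=cy+f(c)\in F$. Since $f(c)\in H$, the point $c$ is not a right endpoint. It therefore lies in the left subinterval at infinitely many levels, and there are left endpoints $c_k>c$ with $s_k:=c_k-c\to0$. As $c_ky+f(c_k)\in F$, we obtain

$$d(u+s_ky,F)\le21s_k^2.\tag{2.2}$$

Now let $S=\mathbb R_+(e+F)\cup\mathbb R_+y$ and $x=0$. This cone is closed. Indeed, if $\lambda_k(e+u_k)$ converges, with $\lambda_k\ge0$ and $u_k\in F$, applying $p$ shows that $\lambda_k\to\lambda$. Then $u_k$ converges in $F$ when $\lambda>0$, and $\lambda_k(e+u_k)\to0$ when $\lambda=0$. Thus $K=S$ and $y\in K$.

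By (2.2) and homogeneity, the lower limit in the definition of $\alpha_K(y)$ vanishes at every nonzero point of $\mathbb R_+(e+F)$. It also vanishes on $\mathbb R_+y$, so $\alpha_K(y)=0$. If $y$ were in $K^\infty$, then $K\cap\{p=1\}=e+F$ would give $F+y\subset F$, contrary to boundedness.

For (e), take linearly independent $y,z\in X$. By Riesz's lemma there are unit vectors $e_n$ with

$$d(e_n,\operatorname{span}\{y,z,e_1,\dots,e_{n-1}\})\ge\tfrac12.$$

Let $(k_n)$ be a sequence of positive integers taking every positive integer value infinitely often. Set $x=0$ and

$$v_n:=z+\frac{y}{k_n}+\frac{e_n}{k_n^2},\qquad S:=\mathbb R_+y\cup\mathbb R_+z\cup\{v_n/n\mid n\ge1\}.$$

Since $v_n/n\to0$, the set $S$ is closed.

We claim that $K=\mathbb R_+y\cup\mathbb R_+z$. Any other $v\in K$ would be a limit of vectors $\lambda_iv_{n_i}$ with $\lambda_i>0$ and $n_i$ strictly increasing. After passing to a subsequence, either $k_{n_i}\to\infty$ or $k_{n_i}$ equals a constant $k$. In the first case $v_{n_i}\to z$, so $v\in\mathbb R_+z$. In the second,

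$$\frac{\lambda_{i+1}}{2k^2}\le\|\lambda_{i+1}v_{n_{i+1}}-\lambda_iv_{n_i}\|\to0,$$

so $v=0$. This proves the claim, and hence $\alpha_K(y)\ge d(y,\mathbb Rz)>0$.

On the other hand, $D_S(z+y/k)\le k^{-2}$ for every $k$. For $\lambda>0$ and $s=\lambda/k$, this gives $D_S(\lambda z+sy)\le s/k$. Since $D_S$ vanishes on $\mathbb R_+y$, we conclude that $\beta_S(y)=0$. □

For comparison with Proposition 1.2(a), we put the tests in sequential form. Given $r\ge0$, say that $y$ has property $(P_r)$ if, whenever $x^j\in S$, $t_j\to0^+$ and $(x^j-x)/t_j$ converges, there are $s\in(0,1]$, $t_j'\to0^+$ and a convergent sequence $y^j$ such that

$$\limsup_j\|y^j-y\|\le r,\qquad x+t_j'\big(sy^j+(x^j-x)/t_j\big)\in S.$$

The condition of Neuhaus and Ward is the case $r=0$ with $s$ fixed at $1$.

**Corollary 2.2.** *Let $x\in S$ and $K=T(S,x)$.*

(a) *$y\in T^\infty(S,x)$ if and only if $y$ has property $(P_0)$.*

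(b) *If $X$ is complete, then $\kappa_K(y)=\inf\{r\mid y\text{ has }(P_r)\}$.*

(c) *If $X$ is finite-dimensional, (b) remains true when $y^j$ is not required to converge.*

*Proof.* Suppose that $r>\kappa_K(y)$, or that $r=\kappa_K(y)=0$. If $z^j:=(x^j-x)/t_j\to z$, there is $w$ with $\|w-y\|\le r$ and $z+w\in K$. Choose $t_j'\to0^+$ and $v^j\to z+w$ with $x+t_j'v^j\in S$. Then $s=1$ and $y^j=v^j-z^j$ verify $(P_r)$.

Conversely, assume $(P_r)$ and let $z\in K$. Applying the property to quotients that converge to $kz$, and dividing by $k$, we find $s_k\in(0,1/k]$ with $d(z+s_ky,K)\le rs_k$. Thus $\alpha_K(y)\le r$, and (b) follows from Theorem 2.1(b). Without convergence of $y^j$, the same argument gives $D_S(z+s_ky)\le rs_k$, and (c) follows from Theorem 2.1(c).

If $r=0$, the closed set $\{s\ge0\mid z+sy\in K\}$ contains $0$, and each of its points is a limit of larger ones. It is therefore all of $\mathbb R_+$, which proves (a). □

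## 3. Tangent cone calculus and its converse

We first show that $y$ may lie outside the kernel of one set, provided that the other sets leave enough room around it.

**Theorem 3.1.** *Let $x\in\bigcap_{i=1}^nE_i$. Let $R_i=A$ for $i<n$, let $R_n$ be $T$ or $A$, and put $K_i=R_i(E_i,x)$. Suppose that for some index $m$, some $y\in X$ and some $\varepsilon>\alpha_{K_m}(y)$,*

$$B_\varepsilon(y)\subset IR_i^\infty(E_i,x)\qquad\forall i\ne m.$$

*Then $\bigcap_{i=1}^nK_i\subset R_n(\bigcap_{i=1}^nE_i,x)$.*

*Proof.* We start from the inclusion

$$K_m\cap\bigcap_{i\ne m}IR_i(E_i,x)\subset R_n\Big(\bigcap_iE_i,x\Big).\tag{3.1}$$

To verify it, let $v$ belong to the left side. If $R_n=T$, take the sequence $t_j$ supplied by the membership of $v$ in $T(E_n,x)$ when $m=n$, or in $IT(E_n,x)$ when $m<n$. If $R_n=A$, take any $t_j\to0^+$. There are $v^j\to v$ with $x+t_jv^j\in E_m$, and these points lie in the remaining sets for large $j$.

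Now let $z\in\bigcap_iK_i$. There are $s_k\to0^+$ and $w^k\in B_\varepsilon(y)$ with $z+s_kw^k\in K_m$. For $i\ne m$,

$$z+s_kw^k=s_k(z/s_k+w^k)\in IR_i(E_i,x).$$

By (3.1), $z$ is a limit of elements of the closed cone $R_n(\bigcap_iE_i,x)$. □

When $E$ has a margin, the smaller constant $\beta_S$ suffices.

**Theorem 3.2.** *Let $x\in E\cap S$. If $E$ has margin $\varepsilon>\beta_S(y)$ in the direction $y$ at $x$, then (1.1) holds.*

*Proof.* Take $x=0$. Choose $\rho$ with $\beta_S(y)<\rho<\varepsilon$, and let $z\in A(E,0)\cap T(S,0)$. There are arbitrarily small $s>0$ with $D_S(z+sy)<\rho s$. For such an $s$, choose $t_j\to0^+$ and $w^j\in B_\rho(y)$ with $u^j:=t_j(z+sw^j)\in S$. Choose also $z^j\to z$ with $t_jz^j\in E$. For large $j$ the margin gives

$$u^j=t_jz^j+t_js\big(w^j+(z-z^j)/s\big)\in E.$$

Hence $D_{E\cap S}(z)\le s(\|y\|+\rho)$. Letting $s\to0$ gives $z\in T(E\cap S,0)$. □

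These rules cover pairs to which neither the kernel conditions of [8] nor (1.2) apply.

**Example 3.3.** In Euclidean $\mathbb R^3$, let $x=0$,

$$S=\{(a,b,c)\mid ab=0,\ |a|+|b|\ge c^2\}\cup\{(0,0,c)\mid c\in\mathbb R\},$$

and $E=\{(a,b,c)\mid a+b\ge c^4\}$. Then $K:=T(S,0)=A(S,0)=\{ab=0\}$, and $K^\infty$ is the $c$-axis. The interior cones of $S$ are empty, while $IT^\infty(E,0)=IA^\infty(E,0)=\{a+b>0\}$. So no hypothesis of [8, Theorem 2.8] holds, in either order of the sets.

For small $c>0$, the point $(0,0,c)\in S$ is within $c^4$ of $E$ but at least $c^2/4$ from $E\cap S$. Thus (1.2) fails as well.

However, $y=(1,1,0)$ satisfies $\kappa_K(y)=1$ and $B_{\sqrt2}(y)\subset IA^\infty(E,0)$. Theorem 3.1 therefore gives (1.1).

The converses rest on two lemmas. The first describes a point of $K$ at which the test fails.

**Lemma 3.4.** *Let $K$ be a closed cone, $z\in K$ and $\rho>d(y,K)$, and suppose that*

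$$d(z+sy,K)>\rho s\qquad\forall s\in(0,1].\tag{3.2}$$

*Let $0<r<\rho$ and $W=\operatorname{cl}B_r(y)$.*

(a) *$z\ne0$, and $d(w,\mathbb Rz)\ge\rho-r$ for all $w\in W$.*

(b) *If $a_kz+b_kw^k\to z$ with $a_k\in\mathbb R$, $b_k\ge0$ and $w^k\in W$, then $a_k\to1$ and $b_k\to0$.*

(c) *If the points in (b) lie in $K$, then $b_k=0$ for large $k$.*

*Proof.* If $z=0$, then (3.2) contradicts $\rho>d(y,K)$. For $\lambda\in\mathbb R$ and small $s>0$ we have $(1+s\lambda)z\in K$, so (3.2) gives $\|y-\lambda z\|>\rho$. This proves (a).

In (b), we have $(\rho-r)b_k\le d(a_kz+b_kw^k,\mathbb Rz)\to0$, and then $a_k\to1$.

In (c), put $s_k=b_k/a_k$ for large $k$. Then $z+s_kw^k\in K$, so $d(z+s_ky,K)\le rs_k$. Since $s_k\to0$, (3.2) forces $s_k=0$ for large $k$. □

If $\rho<\alpha_K(y)$, some $z\in K$ satisfies the inequality in (3.2) on an interval $(0,s_0]$. Replacing $z$ by $z/s_0$ gives (3.2) itself. The same rescaling applies to $\beta_S$ and $D_S$.

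The second lemma builds a set with prescribed tangent cones that avoids $S$ near a given direction.

**Lemma 3.5.** *Let $x\in S$ and $K=T(S,x)$. Let $U$ be an open cone, and let $z\in K\cap\operatorname{cl}U$ be nonzero with $z\notin\operatorname{cl}(U\cap K)$. Then there is a closed set $E\ni x$ such that $U\subset IA(E,x)$, $A(E,x)=\operatorname{cl}U$, and (1.1) fails.*

*Proof.* Take $x=0$. We have $0\notin U$, since otherwise $U=X$ and $z\in U\cap K$. Choose $\eta\in(0,\|z\|)$ so that $\operatorname{cl}B_\eta(z)$ misses $U\cap K$. Then $V:=\mathbb R_+\operatorname{cl}B_\eta(z)$ is a closed cone with $U\cap V\cap K=\emptyset$. Define

$$G:=(X\setminus U)\cup(S\cap V),\qquad E:=\{u\mid d(u,G)\ge\|u\|^2\}.$$

The set $E$ is closed and $E\cap G=\{0\}$. Hence $E\subset U\cup\{0\}$ and $E\cap S\cap V=\{0\}$. It follows that $A(E,0)\subset\operatorname{cl}U$ and $z\notin T(E\cap S,0)$.

Let $v\in U$. If $t_jv^j\in G$ with $t_j\to0^+$ and $v^j\to v$, then $t_jv^j\in S\cap V$ for large $j$. This would put $v$ in $U\cap V\cap K$. So $v\notin T(G,0)$, and there is $c>0$ with $d(tv,G)\ge2ct$ for all small $t>0$. For sufficiently small $t$ we then have

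$$d(tv',G)\ge ct\ge\|tv'\|^2\qquad\forall v'\in B_c(v).$$

Thus $U\subset IA(E,0)$, and consequently $A(E,0)=\operatorname{cl}U$. The vector $z$ violates (1.1). □

We can now show that the constants for (1.1) in Theorems 3.1 and 3.2 are sharp for every set $S$ and every tangent vector $y$.

**Theorem 3.6.** *Let $x\in S$, $K=T(S,x)$ and $y\in X$. Let $\varepsilon>0$ satisfy $\varepsilon\ge d(y,K)$.*

(a) *If $\varepsilon<\alpha_K(y)$, then (1.1) fails for some closed set $E\ni x$ with $B_\varepsilon(y)\subset IA^\infty(E,x)$.*

(b) *If $\varepsilon<\beta_S(y)$, then (1.1) fails for some closed convex set $E\ni x$ with margin $\varepsilon$ in the direction $y$ at $x$.*

*Proof.* Take $x=0$. For (a), choose $\varepsilon<\rho<\alpha_K(y)$ and $z\in K$ satisfying (3.2). The set

$$U:=\{az+bw\mid a\ge0,\ b>0,\ w\in B_\varepsilon(y)\}$$

is an open convex cone whose closure contains $z$. By Lemma 3.4, $z\ne0$ and $z\notin\operatorname{cl}(U\cap K)$. Let $E$ be the set given by Lemma 3.5. Then

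$$A(E,0)+U=\operatorname{cl}U+U\subset U\subset IA(E,0),$$

so $B_\varepsilon(y)\subset U\subset IA^\infty(E,0)$.

For (b), choose $\varepsilon<r<\rho<\beta_S(y)$ and $z\in K$ with

$$D_S(z+sy)>\rho s\qquad\forall s\in(0,1].\tag{3.3}$$

By (2.1), Lemma 3.4 applies. Put $W=\operatorname{cl}B_r(y)$ and

$$\mu(t):=\sup\big(\{0\}\cup\{s\in(0,1]\mid\tau(z+sW)\cap S\ne\emptyset\text{ for some }\tau\in(0,t]\}\big).$$

This function is bounded and nondecreasing. If it did not tend to $0$ at $0$, there would be $\tau_k\to0^+$ and $s_k\to s\in(0,1]$ with $d(\tau_k(z+s_ky),S)\le\tau_ks_kr$. That would give $D_S(z+sy)\le rs$, contrary to (3.3). So $\mu$ is a modulus. Define

$$E:=\{tz+bw\mid t\ge0,\ h_\mu(t)\le b\le1,\ w\in W\}.$$

The admissible pairs $(t,b)$ form a compact convex set, and $W$ is closed, bounded and convex. Hence $E$ is closed and convex. It contains $0$ and $W$.

If $u\in E$ and $\|u\|<r-\varepsilon$, then $u+B_\varepsilon(y)\subset W\subset E$. By convexity, $u+tB_\varepsilon(y)\subset E$ for $t\in(0,1]$, so $E$ has margin $\varepsilon$. Moreover, $tz+h_\mu(t)y\in E$ for small $t$, so $z\in A(E,0)$ by (1.3).

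Suppose that $z\in T(E\cap S,0)$. Then there are $\tau_k\to0^+$ and points $t_kz+b_kw^k\in S$, represented as in the definition of $E$, such that $(t_kz+b_kw^k)/\tau_k\to z$. Lemma 3.4(b) gives $t_k/\tau_k\to1$ and $b_k/\tau_k\to0$. For large $k$, therefore, $t_k>0$ and $s_k:=b_k/t_k\le1$. By (1.3),

$$s_k\ge h_\mu(t_k)/t_k>\mu(t_k).$$

But $t_k(z+s_kw^k)\in S$, so $s_k\le\mu(t_k)$. This contradiction shows that $z$ violates (1.1). □

We come to the characterization by the intersection rule. Since $T^\infty(S,x)\subset T(S,x)$, only tangent vectors need to be tested.

**Theorem 3.7.** *Let $X$ be any real normed space, $x\in S\subset X$, and $y\in K:=T(S,x)$. Let $E$ range over the sets containing $x$.*

(a) *$y\in T^\infty(S,x)$ if and only if (1.1) holds whenever $y\in IA^\infty(E,x)$.*

(b) *$\alpha_K(y)=0$ if and only if (1.1) holds whenever $y\in\operatorname{int}IA^\infty(E,x)$.*

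(c) *$\beta_S(y)=0$ if and only if (1.1) holds whenever $y\in IC(E,x)$. This is also equivalent to the validity of*

$$T(E\cap S,x)=T(E,x)\cap T(S,x)$$

*for every closed convex $E$ whose interior meets $x+(0,\infty)y$.*

*In (a) and (b) it suffices to consider closed sets $E$. The conditions in (b) are equivalent to $y\in T^\infty(S,x)$ for all such $S,x,y$ if and only if $X$ is complete. The same is true of (c) if and only if $X$ is finite-dimensional.*

*Proof.* Part (b) follows from Theorems 3.1 and 3.6(a). Part (c) follows from Theorems 3.2 and 3.6(b). Here we use that a convex set $E$ satisfies $A(E,x)=T(E,x)$, and that $y\in IC(E,x)$ exactly when $\operatorname{int}E$ meets $x+(0,\infty)y$. The assertions about $X$ follow from Theorem 2.1.

The forward implication in (a) is Proposition 1.2(b). For the converse, suppose $y\notin K^\infty$, and choose $z_0\in K$ with $z_0+y\notin K$. Let $z$ be the last point of $K$ on the segment from $z_0$ to $z_0+y$. For some $s_0>0$,

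$$z+sy\notin K\qquad\forall s\in(0,s_0].\tag{3.4}$$

We have $z\notin\mathbb R_+y$, because $y\in K$. Nor is $z$ a negative multiple of $y$, since $z+sy$ would then be a positive multiple of $z$ for small $s$. As $y\ne0$, the vectors $y$ and $z$ are linearly independent. Rescaling $z$ and $s_0$, we may assume $\|z\|=1$.

Choose $p\in X^*$ with $p(y)=1$ and $p(z)=0$, and let $\pi v=v-p(v)y$. Put

$$\mu(t):=\sup\big(\{0\}\cup\{p(v)\mid v\in K,\ \|\pi v-z\|\le t,\ 0\le p(v)\le s_0\}\big).$$

This is a modulus. Otherwise a sequence in $K$ would converge to $z+sy$ for some $s\in(0,s_0]$, contrary to (3.4). Define $q(0)=0$ and

$$q(u):=\|u\|\,\tilde\mu\Big(\Big\|\frac{u}{\|u\|}-z\Big\|\Big)\qquad(u\ne0).$$

The function $q$ is continuous and positively homogeneous, with $q(z)=0$. Hence

$$U:=\{v\mid p(v)>q(\pi v)\}$$

is an open cone. It contains $z+sy$ for every $s>0$, so $z\in\operatorname{cl}U$. Since $p\ge q\circ\pi$ on $\operatorname{cl}U$ and $\pi y=0$, we also have $\operatorname{cl}U+y\subset U$.

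Suppose that $v^k\in U\cap K$ and $v^k\to z$. Dividing by $\|\pi v^k\|$, which tends to $1$, we may assume $\|\pi v^k\|=1$. For large $k$,

$$s_0\ge p(v^k)>\tilde\mu(\|\pi v^k-z\|)\ge\mu(\|\pi v^k-z\|),$$

which contradicts the definition of $\mu$. So $z\notin\operatorname{cl}(U\cap K)$.

Lemma 3.5 now gives a closed set $E$ for which (1.1) fails and

$$A(E,x)+y=\operatorname{cl}U+y\subset U\subset IA(E,x).$$

Thus $y\in IA^\infty(E,x)$, which completes the proof. □

## 4. Optimality conditions for a Lipschitzian program

We apply the function $\kappa_K$ to the problem

$$\min\{g_0(u)\mid g_i(u)\le0,\ i=1,\dots,m,\ u\in S\}.\tag{4.1}$$

For $g$ Lipschitzian near $x$, let $g^T(x;v)$ and $g^A(x;v)$ be the lower and upper limits of $(g(x+tv)-g(x))/t$ as $t\to0^+$. For a positively homogeneous Lipschitzian function $\gamma$, the function

$$\gamma^\infty(v):=\sup_{z\in X}\big(\gamma(z+v)-\gamma(z)\big)$$

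is sublinear and has the same Lipschitz bound. We write $g^{A^\infty}(x;\cdot)$ for $(g^A(x;\cdot))^\infty$. The next proof uses Clarke's device of penalizing by a distance function [3].

**Theorem 4.1.** *Let $x$ be a local minimizer for (4.1), let each $g_i$ be Lipschitzian near $x$ with constant $L_i>0$, and let $I=\{i\ge1\mid g_i(x)=0\}$. Let $(R,R_0)$ be $(T,A)$ or $(A,T)$, and put $K=R(S,x)$. Suppose that some $y\in X$ satisfies*

$$g_i^{A^\infty}(x;y)+L_i\kappa_K(y)<0\qquad\forall i\in I.\tag{4.2}$$

*Let $M\subset K$ be a convex cone containing $0$. Let $\varphi_i:X\to\mathbb R\cup\{+\infty\}$ be sublinear functions vanishing at $0$, with $\varphi_0\ge g_0^{R_0}(x;\cdot)$ and $\varphi_i\ge g_i^A(x;\cdot)$ for $i\in I$. Then there are $\lambda_i\ge0$ such that*

$$0\in\partial\varphi_0(0)+\sum_{i\in I}\lambda_i\partial\varphi_i(0)+M^\circ.\tag{4.3}$$

*Proof.* Put $J=I\cup\{0\}$, $\gamma_0=g_0^{R_0}(x;\cdot)/L_0$, and $\gamma_i=g_i^A(x;\cdot)/L_i$ for $i\in I$.

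We claim that $\max_{i\in J}\gamma_i\ge0$ on $K$. Suppose that it is negative at $z\in K$. Take $t_j\to0^+$ realizing $z\in T(S,x)$ if $R=T$, or realizing the lower limit $g_0^T(x;z)$ if $R=A$. In both cases there are $z^j\to z$ with $x+t_jz^j\in S$. For large $j$ these points are feasible and have smaller objective value than $x$, a contradiction.

Set $\gamma_*=d(\cdot,K)$. Since the $\gamma_i$ are 1-Lipschitzian, the claim gives

$$\max_{i\in J}\gamma_i+\gamma_*\ge0\quad\text{on }X.\tag{4.4}$$

For $k\in K$ we have $d(z+v,K)\le\|z-k\|+\kappa_K(v)$, so $\gamma_*^\infty\le\kappa_K$.

Let $L_*=1$, and let $\varphi_*$ equal $0$ on $M$ and $+\infty$ elsewhere. For $i\in J\cup\{*\}$, define

$$\psi_i(v):=\inf_{z\in X}\big(\varphi_i(z)/L_i+\gamma_i^\infty(v-z)\big).$$

From $\gamma_i(v)\le\gamma_i(z)+\gamma_i^\infty(v-z)$ and the choices $z=v$ and $z=0$, we get

$$\gamma_i\le\psi_i\le\min\{\varphi_i/L_i,\ \gamma_i^\infty\}.$$

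Thus each $\psi_i$ is finite, sublinear and continuous. By (4.4), $0$ minimizes $\max_{i\in J}\psi_i+\psi_*$. The sum and maximum rules for continuous convex functions give $p_i\in\partial\psi_i(0)$ and weights $\nu_i\ge0$ with

$$\sum_{i\in J}\nu_i=1,\qquad\sum_{i\in J}\nu_ip_i+p_*=0.$$

If $\nu_0=0$, evaluation at $y$ yields $0\le\sum_{i\in I}\nu_i(\gamma_i^\infty(y)+\kappa_K(y))$, contrary to (4.2). So we may multiply the last equation by $L_0/\nu_0$. Since $L_ip_i\in\partial\varphi_i(0)$ and $p_*\in M^\circ$, this gives (4.3). □

The Karush–Kuhn–Tucker assertion of [8, Corollary 4.4] follows from the case $R=A$, $\kappa_K(y)=0$, because $g^{A^\infty}$ is bounded above by the epiderivative $g^{IA^\infty}$ used there. The constraints of Example 3.3, with $g_1=c^4-a-b$, satisfy (4.2) but not the qualification condition of that corollary.

Our last result is a converse in the spirit of Gould and Tolle [6]. It shows that in finite dimensions, with $R=T$ and $y\in K$, no smaller positive number can replace $\kappa_K(y)$ in (4.2).

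**Theorem 4.2.** *Let $X$ be finite-dimensional, $x\in S$, $K=T(S,x)$ and $\varepsilon>0$, with $d(y,K)\le\varepsilon<\kappa_K(y)$. Then there are a convex Lipschitzian function $g_0$, a ray $M\subset K$, and finitely many convex $C^1$ functions $g_i$ with*

$$g_i(x)=0,\qquad\|\nabla g_i(x)\|=1,\qquad\langle\nabla g_i(x),y\rangle<-\varepsilon\qquad(i\ge1),$$

*such that $x$ solves (4.1), but (4.3) fails for $\varphi_i=g_i^A(x;\cdot)$, $i\ge0$, and every choice of nonnegative multipliers.*

*Proof.* Take $x=0$ and $\varepsilon<\varepsilon'<r<\rho<\kappa_K(y)$. By Theorem 2.1(b), some $z\in K$ satisfies (3.2). Choose a polytope $W_0$ with $B_{\varepsilon'}(y)\subset W_0\subset\operatorname{cl}B_r(y)$, and consider the polyhedral cone $Q=\mathbb R_+z+\mathbb R_+W_0$.

If $z-sy=az+bw\in Q$ with $s>0$, then $(sy+bw)/(s+b)\in W_0\cap\mathbb Rz$, contrary to Lemma 3.4(a). So $z$ is a boundary point of $Q$. Write $Q=\{q\le0\}$, where $q=\max_{1\le i\le m}p_i$ and $p_i\in X^*$ have norm $1$. Then $q(z)=0$ and $p_i(y)\le-\varepsilon'$.

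By Lemma 3.4(c), the points of $Q\cap K$ near $z$ lie in $\mathbb R_+z$. Hence $q\ge0$ on $K$ near $z$. Fix an inner product on $X$, with norm $|\cdot|$, and put

$$g_0(u):=\theta|z||u|-z\cdot u,\qquad V:=\{g_0\le0\}.$$

For $\theta\in(0,1)$ close enough to $1$, homogeneity gives $q\ge0$ on $K\cap V$. By compactness of the unit sphere,

$$\mu(t):=\sup\big(\{0\}\cup\{-q(u)/|u|\ :\ u\in S\cap V,\ 0<|u|\le t\}\big)$$

is then a modulus.

Let $g_i(u)=p_i(u)+h_\mu(|u|)$ for $i\ge1$. These functions are convex and $C^1$, with $\nabla g_i(0)=p_i$. For nonzero $u\in S\cap V$, (1.3) gives

$$\max_{i\ge1}g_i(u)\ge h_\mu(|u|)-|u|\mu(|u|)>0.$$

Thus $g_0>0$ at every nonzero feasible point, and $0$ solves (4.1).

Finally, let $M=\mathbb R_+z$. Since $g_0(z)<0$ and $p_i(z)\le0$, every functional on the right side of (4.3) is negative at $z$. Hence (4.3) fails. □

For a tangent vector $y$, the results of §3 decide whether (1.1) holds for the whole class of sets $E$ with a given radius or margin $\varepsilon$, except when $\varepsilon$ equals the corresponding threshold $\alpha_K(y)$ or $\beta_S(y)$. We make no claim about that borderline value.
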